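# A Direct Proof that Reliability Extensions of Convex Games Have a Non-Empty Core

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reliability extension of a cooperative game, agents fail independently and a coalition earns the expected value of its survivors. Bachrach, Meir, Feldman and Tennenholtz showed that every reliability extension of a convex game has a non-empty core. We prove this from the definitions, with one application of convexity and one telescoping sum. The proof gives an explicit stable allocation and also covers correlated failures. The same notation shortens the analysis of their sampling algorithm for the Shapley value. Their core theorem also asserts a converse, which is false as printed. We give a three-agent counterexample and prove two corrected versions, one changing the hypothesis and one changing the failure model.

## 1 Introduction

Suppose the links of a network have different owners, who are paid jointly when a message gets through. The owners must divide the expected payment before they learn which links will work. Is there a division that no group of them would walk away from? How much does each link contribute?

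Bachrach, Meir, Feldman and Tennenholtz [1] introduced the *reliability extension* of a game to study such questions. Their main structural result [1, Theorem 3] has two parts: all extensions of a convex game have a non-empty core, and every non-convex game has an extension with an empty core.

Their proof of the first part has two stages. Shapley's theorem on convex games [11] supplies a core element for each of the $2^n-1$ subgames, and a weighted average of these is then checked against the core constraints. Another proof follows from Bachrach, Kash and Shah [2], who show that the extension of a convex game is convex, so that Shapley's theorem applies to it. Both routes need Shapley's theorem and a separate argument about failures.

**Our contribution** We prove the first part in a single stage (Theorem 2). We draw the survivors once, for all coalitions together, and pay each agent her expected contribution to the survivors who precede her. The proof invokes no existence theorem, subgame cores or preservation lemma. It is about as long as the textbook proof of Shapley's theorem alone, which is the special case without failures. The ingredients are classical, and what we offer is this shorter arrangement of them.

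The second part cannot be proved, because it is false (Observation 1). It becomes true if "convex" is replaced by "totally balanced" (Theorem 3), or if a second kind of failure is allowed (Theorem 4).

Section 2 fixes notation. Section 3 introduces the survivor set and reproves the other principal result of [1], the sampling guarantee for the Shapley value. Section 4 treats the core, and Section 5 discusses earlier work.

## 2 Preliminaries

A *game* on a set $N$ of $n$ agents is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *simple* if its values lie in $\{0,1\}$, and *monotone* if $v(A)\le v(B)$ whenever $A\subseteq B$. It is *convex* if, for all $A,B\subseteq N$,

$$v(A)-v(A\cap B)\le v(A\cup B)-v(B). \tag{1}$$

**The core** For $p\in\mathbb R^N$ write $p(S)=\sum_{i\in S}p_i$. The vector $p$ is in the *core* of $v$ if $p(S)\ge v(S)$ for all $S\subseteq N$, with equality for $S=N$. A game is *totally balanced* if each of its subgames, that is, its restriction to the subsets of a coalition $C$, has a non-empty core.

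In [1] payoffs must also be non-negative. This is automatic for games with non-negative values, including simple games and their extensions, since $p_i\ge v(\{i\})$. For arbitrary real values the requirement has to be dropped, as a single agent of value $-1$ shows.

**The Shapley value** Given an ordering $\pi$ of $N$, let $\Gamma_i^\pi$ be the set of agents before $i$. The Shapley value $\phi_i(v)$ is the mean of $v(\Gamma_i^\pi\cup\{i\})-v(\Gamma_i^\pi)$ over a uniformly random $\pi$.

## 3 General Reliability Games

**Definition 1 (The Reliability Extension [1]).** *For a game $v$ and survival probabilities $\mathbf r\in[0,1]^N$, let*

$$v^{\mathbf r}(S)=\sum_{C\subseteq S}v(C)\prod_{i\in C}r_i\prod_{j\in S\setminus C}(1-r_j).$$

Let the *survivor set* $R\subseteq N$ contain each agent $i$ independently with probability $r_i$. The coefficient of $v(C)$ above is $\Pr(S\cap R=C)$, so

$$v^{\mathbf r}(S)=\mathrm E\,[v(S\cap R)]. \tag{2}$$

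The contribution of agent $i$ in the ordering $\pi$, when only the agents of $T$ are present, is

$$x_i^\pi(T)=v\big(T\cap(\Gamma_i^\pi\cup\{i\})\big)-v\big(T\cap\Gamma_i^\pi\big). \tag{3}$$

Equations (2) and (3) are all that Section 4 needs. We first use them for sampling.

**Algorithm 1.** Given $v$, $\mathbf r$, an agent $i$ and a number of samples $k$:

1. Draw a uniformly random ordering $\pi$ and, independently, a survivor set $R$.
2. Compute $x_i^\pi(R)$.
3. Return the average $Z$ of $k$ independent runs of steps 1 and 2.

This takes $2k$ evaluations of $v$. For monotone simple games, such as network connectivity games, it is the algorithm of [1].

**Theorem 1 (cf. [1, Theorem 2 and Corollary 1]).** *Let $v$ be a simple game. Put $L=1$ if $v$ is monotone and $L=2$ otherwise. For every $\epsilon>0$,*

$$\Pr\big(|Z-\phi_i(v^{\mathbf r})|\ge\epsilon\big)\le 2e^{-2k\epsilon^2/L^2}.$$

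*Thus, for $0<\delta<1$, the interval $[Z-\epsilon,Z+\epsilon]$ contains $\phi_i(v^{\mathbf r})$ with probability at least $1-\delta$ whenever $2k\epsilon^2\ge L^2\ln(2/\delta)$.*

*Proof.* By (2), the mean of $x_i^\pi(R)$ over $R$ is $v^{\mathbf r}(\Gamma_i^\pi\cup\{i\})-v^{\mathbf r}(\Gamma_i^\pi)$, and the mean of this over $\pi$ is $\phi_i(v^{\mathbf r})$.

The rest is the standard proof of Hoeffding's inequality [5]. The variable $Y=x_i^\pi(R)-\phi_i(v^{\mathbf r})$ has mean zero and lies in an interval of length $L$. Let $\psi(\lambda)=\ln \mathrm E\,e^{\lambda Y}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of $Y$ after its distribution is reweighted in proportion to $e^{\lambda Y}$. This is at most $L^2/4$, as $Y$ stays within $L/2$ of the interval's midpoint. Hence $\psi(\lambda)\le\lambda^2L^2/8$. For $\lambda>0$, independence and Markov's inequality bound each of the two tails by $\exp(k\lambda^2L^2/8-k\lambda\epsilon)$. Take $\lambda=4\epsilon/L^2$. □

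The first sentence of this proof replaces Lemma 1 of [1] and the subset-sum calculations that lead up to it.

## 4 The Core of Reliability Games

Averaging (3) over both $\pi$ and $R$ gave the Shapley value. In a convex game, averaging over $R$ alone gives a stable allocation.

**Theorem 2 (first part of [1, Theorem 3]).** *Let $v$ be a convex game and $\mathbf r\in[0,1]^N$. For any ordering $\pi$, the vector $p_i=\mathrm E\,[x_i^\pi(R)]$ is in the core of $v^{\mathbf r}$.*

*Proof.* Fix a coalition $S$ and an outcome of $R$. For $i\in S$, the sets

$$A=S\cap R\cap(\Gamma_i^\pi\cup\{i\}),\qquad B=R\cap\Gamma_i^\pi$$

have intersection $S\cap R\cap\Gamma_i^\pi$ and union $R\cap(\Gamma_i^\pi\cup\{i\})$. So (1) says that $x_i^\pi(S\cap R)\le x_i^\pi(R)$.

Summed over all agents in the order $\pi$, the terms $x_i^\pi(S\cap R)$ telescope to $v(S\cap R)$, and those with $i\notin S$ are zero. By (2),

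$$v^{\mathbf r}(S)=\mathrm E\sum_{i\in S}x_i^\pi(S\cap R)\ \le\ \mathrm E\sum_{i\in S}x_i^\pi(R)=p(S),$$

with equality for $S=N$. □

Independence served only to identify Definition 1 with (2). The proof therefore applies to the game $S\mapsto\mathrm E\,[v(S\cap R)]$ for any distribution of $R$, however the failures are correlated.

### 4.1 Simple games

The second part of [1, Theorem 3] rests on the assertion that every totally balanced game is convex. A network with three links shows that its conclusion fails.

**Observation 1.** *Some monotone simple game is not convex, although all of its reliability extensions have a non-empty core.*

*Proof.* Place a link $a$ in series with two parallel links $b,c$. Thus $v(S)=1$ exactly when $S$ contains $a$ and at least one of $b,c$. For $A=\{a,b\}$ and $B=\{a,c\}$, inequality (1) would read $1\le0$, so $v$ is not convex.

Given $\mathbf r$, pay $v^{\mathbf r}(N)$ to $a$ and nothing to the others. If $a\notin S$, then $v^{\mathbf r}(S)=0=p(S)$. If $a\in S$, then monotonicity and (2) give $v^{\mathbf r}(S)\le v^{\mathbf r}(N)=p(S)$. □

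### 4.2 Two correct converses

One repair keeps the model and changes the hypothesis. This is what the argument of [1] actually establishes, and the sufficiency also appears in [2]. We give that argument in the notation of (2).

**Theorem 3.** *All reliability extensions of a game $v$ have a non-empty core if and only if $v$ is totally balanced.*

*Proof.* Suppose $v$ is totally balanced. For each $C\subseteq N$, take a core element $p^C$ of the subgame on $C$, extended by zeros, with $p^\emptyset=0$. Then $p=\mathrm E\,[p^R]$ satisfies

$$p(S)=\mathrm E\,[p^R(S\cap R)]\ge\mathrm E\,[v(S\cap R)]=v^{\mathbf r}(S),$$

with equality for $S=N$.

Conversely, let $\mathbf r$ be the indicator vector of $C$, so that $v^{\mathbf r}(S)=v(S\cap C)$. A core element $p$ of this game has $p(C)\ge v(C)$, $p(N\setminus C)\ge0$ and $p(N)=v(C)$. Hence $p(C)=v(C)$, and $p$ restricts to a core element of the subgame on $C$. □

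The other repair keeps convexity and enlarges the model. A relay can fail by staying open or by sticking closed [10], and a stuck relay conducts whether or not its owner cooperates. Accordingly, let each agent independently work, drop out or become *stuck*, with her own three probabilities. Let $R$ be the set of working agents and $F$ the set of stuck ones. The *two-mode extension* credits a coalition with what it adds to the stuck agents:

$$w(S)=\mathrm E\,[v_F(S\cap R)],\qquad\text{where } v_F(T)=v(T\cup F)-v(F).$$

If no agent can become stuck, this is Definition 1.

**Theorem 4.** *All two-mode extensions of a game $v$ have a non-empty core if and only if $v$ is convex.*

*Proof.* If $v$ is convex then so is each $v_F$, since $T\mapsto T\cup F$ preserves unions and intersections. The proof of Theorem 2 then applies, with $v_F$ in place of $v$ in (3) and with expectations over the pair $(R,F)$.

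Conversely, given $A$ and $B$, let $F=A\cap B$ and $R=(A\cup B)\setminus F$ with certainty. A core element $p$ of $w$ gives $w(A)+w(N\setminus A)\le p(N)=w(N)$. That is,

$$v(A)-v(F)+v(B)-v(F)\le v(A\cup B)-v(F),$$

which is (1). □

## 5 Conclusions and Related Work

A single random quantity, an agent's contribution to her surviving predecessors, accounts for both the sampling guarantee of [1] and the stability of convex games under failures.

The model and those two results are due to Bachrach, Meir, Feldman and Tennenholtz [1]. The closest later work is by Bachrach, Kash and Shah [2]. They show that convexity and total balancedness, exact or approximate, persist as failure probabilities increase, and they give a randomized algorithm for finding a core element. We do not address their approximate or algorithmic results, and we claim no priority for the correction in Observation 1 and Theorem 3.

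The telescoping argument for marginal contributions goes back to Shapley [11] and Edmonds [4]. The family of vectors (3), and its monotonicity in $T$ for convex games, appear in Sprumont's work on population monotonic allocation schemes [12]. Our proof of Theorem 2 evaluates that scheme at the survivor set. Istrate, Bonchiş and Brînduşescu [7] use a random set of live agents to compute Shapley values of particular reliability extensions. Averaging statewise core constraints also occurs in the Bayesian coalitional games of Ieong and Shoham [6]; see the survey [8]. The converse in Theorem 4 adapts the known fact that $v$ is convex exactly when all the games $v_F$ are superadditive [3, 9].

Theorems 3 and 4 concern all failure probabilities at once. They do not settle the question raised in [1] of which individual vectors $\mathbf r$ stabilize a game that is not totally balanced.

## References

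[1] Y. Bachrach, R. Meir, M. Feldman and M. Tennenholtz. Solving cooperative reliability games. In *UAI*, 2011. arXiv:1202.3700.

[2] Y. Bachrach, I. Kash and N. Shah. Agent failures in totally balanced games and convex games. In *WINE*, 2012.

[3] R. Branzei, D. Dimitrov and S. Tijs. A new characterization of convex games. CentER Discussion Paper, Tilburg University, 2004.

[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] S. Ieong and Y. Shoham. Bayesian coalitional games. In *AAAI*, 2008.

[7] G. Istrate, C. Bonchiş and A. Brînduşescu. Attacking power indices by manipulating player reliability. arXiv:1903.01165, 2019.

[8] M. Grabisch and S. Lorenzini. Cooperative games with uncertainty: a survey. arXiv:2603.00211, 2026.

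[9] J. E. Martínez-Legaz. Some characterizations of convex games. In *Recent Advances in Optimization*, Springer, 2006.

[10] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[11] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

[12] Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2:378–394, 1990.
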